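# Minimal Induction of Possibilistic Logic Programs Without Background Knowledge: Two Examples Are Easy, Three Are Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu, Wang, Huang and Wang recently defined the problem of inducing a possibilistic logic program with the fewest rules from examples of its possibilistic stable models. We ask how many examples it takes for the weights to make this problem harder than for ordinary programs. For tasks without background knowledge, the answer is three, unless P = NP. A minimal solution of such a task can be computed in polynomial time if there are at most two positive examples. The same holds if the total number of examples and the number of weights are both fixed, which covers ordinary programs. With unrestricted weights, the problem is NP-hard for every fixed number $m\ge 3$ of positive examples and no negative ones, and it has no polynomial-time approximation scheme unless P = NP. For these tasks the ratio $m/2$ is achievable in polynomial time, whereas the ratio $m^{\varepsilon}$ is NP-hard for an absolute constant $\varepsilon>0$ and every sufficiently large fixed $m$.

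**Keywords:** possibilistic logic programs, stable models, minimal induction solutions, computational complexity

## 1 Introduction

Possibilistic logic programs (Nicolas et al. 2006) extend logic programs under stable models (Gelfond and Lifschitz 1988) by attaching a degree of certainty, or weight, to each rule. The atoms of a stable model then carry weights too. Hu et al. (2025) initiated the study of learning such programs from examples. They characterised the solvable induction tasks and gave two algorithms: ILPSM constructs some solution, and ILPSMmin finds one with the fewest rules. Their time bound for ILPSMmin is doubly exponential, and their implementation handles ordinary programs only.

Their Example 3.3 shows that a program fitting the unweighted examples may admit no weighting that fits the weighted ones. They take this as a sign that weights make induction harder. We ask whether this is true in the sense of computational complexity, and how much data is needed before the difference appears. The following variant of their clinical example shows where the difficulty lies.

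**Example 1.1.** Three treatments give the positive examples

$$
\begin{aligned}
\overline{I_1}&=\{(\mathit{medA},1),(\mathit{relief},0.9),(\mathit{fatigue},0.6)\},\\
\overline{I_2}&=\{(\mathit{medB},1),(\mathit{relief},0.5),(\mathit{fatigue},0.8)\},\\
\overline{I_3}&=\{(\mathit{medC},1),(\mathit{relief},0.2),(\mathit{fatigue},0.2)\}.
\end{aligned}
$$

Three rules choose the medicine. If weights are ignored, two facts complete the program. With weights, one can write a separate rule for each effect in each example. Either of the rules

$$(\mathit{relief}\leftarrow \mathit{fatigue},\mathit{not}\ \mathit{medA},\ 0.5),\qquad(\mathit{fatigue}\leftarrow \mathit{relief},\mathit{not}\ \mathit{medB},\ 0.6)$$

does the work of two of those. The two savings cannot be combined, because the effects would then only support each other in $\overline{I_3}$. The learner must decide which effect explains the other.

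We show that such decisions can encode hard problems. All our main results concern tasks with empty background knowledge, since otherwise a single unweighted example is already hard (Example 2.1). Write $m$ for the number of positive examples. Our contributions are the following.

- For $m\le2$, a minimal solution can be computed in polynomial time, whatever the weights and the negative examples. For larger $m$ and no negative examples, the same algorithm has approximation ratio $m/2$ (Theorem 4.1).
- If the total number of examples and the number of weights are fixed, a minimal solution can be computed in polynomial time (Theorem 4.2). Thus no fixed number of examples makes the ordinary problem hard.
- With unrestricted weights, the problem is NP-hard for every fixed $m\ge3$, even without negative examples. So is approximating it within some constant greater than 1 (Theorem 5.1).
- There is an $\varepsilon>0$ such that, for every sufficiently large fixed $m$, approximation within $m^\varepsilon$ is NP-hard, again without negative examples (Theorem 5.2).

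The lower bounds use no language bias: the learner may write any normal rule.

Section 2 fixes notation, and Section 3 describes how one rule can serve several examples. Sections 4 and 5 contain the algorithms and the lower bounds. Section 6 reviews related work and Section 7 concludes. The proofs are in the appendix.

## 2 Preliminaries

### 2.1 Possibilistic programs and their stable models

Let $\mathcal A$ be a finite set of atoms and $\mathcal Q$ a finite chain of weights with greatest element $\mu$. Only the order of the weights matters, so we write them as positive numbers. A *possibilistic interpretation* is a function $\overline I:\mathcal A\to\mathcal Q\cup\{0\}$, where 0 marks an absent atom. Its projection is $I=\{p\mid\overline I(p)>0\}$.

A *possibilistic normal logic program* (poss-NLP) $\overline P$ is a finite set of rules

$$\overline r=(p\leftarrow D,\ \mathit{not}\ N,\ \alpha),\tag{1}$$

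with head $p\in\mathcal A$, positive body $D\subseteq\mathcal A$, negative body $N\subseteq\mathcal A$ and weight $\alpha\in\mathcal Q$. If two rules differ only in weight, the lighter one is discarded.

For $X\subseteq\mathcal A$, let $\mathit{Cn}(\overline P^X)$ be the least function $f$ such that

$$f(p)\ge\min\bigl(\{\alpha\}\cup\{f(q)\mid q\in D\}\bigr)\tag{2}$$

for every rule (1) of $\overline P$ with $N\cap X=\emptyset$. It is obtained from the zero function in stages, each of which gives every atom the largest right-hand side among its inequalities. An interpretation $\overline I$ is a *poss-stable model* of $\overline P$, written $\overline I\in\mathit{PSM}(\overline P)$, if $\overline I=\mathit{Cn}(\overline P^I)$. Ordinary programs and stable models are the case $|\mathcal Q|=1$.

### 2.2 Induction tasks

An *induction task* $T=\langle\overline B,E^+,E^-\rangle$ consists of a background poss-NLP and two sets of possibilistic interpretations. A poss-NLP $\overline H$ is a *solution* if $\overline B$ and $\overline H$ together have all members of $E^+$, and no member of $E^-$, as poss-stable models. A solution is *minimal* if it has the fewest rules, and $\mathit{opt}(T)$ denotes that number. The task is *ordinary* if $|\mathcal Q|=1$ and *background-free* if $\overline B=\emptyset$.

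**Example 2.1.** Given a graph with vertex set $V=\mathcal A$, let $B$ contain a rule for each vertex $v$ that derives $v$ from all its neighbours. Let $E^+=\{V\}$ and $E^-=\emptyset$. Each rule of a solution can be replaced by the fact with the same head, and a set of facts is a solution exactly when it is a vertex cover. This is essentially the argument of Lucchesi and Osborn (1978) for minimum keys. To see the effect of weights, we therefore leave out the background.

**Proposition 2.1** (Propositions 3.1 and 3.2 of Hu et al. 2025). *Distinct poss-stable models of a poss-NLP have $\subseteq$-incomparable projections. Conversely, if the members of $E^+$ have pairwise incomparable projections, then $E^+$ is the set of all poss-stable models of*

$$\mathit{PPE}(E^+)=\{(p\leftarrow\mathit{not}\,(\mathcal A-I),\ \overline I(p))\mid\overline I\in E^+,\ p\in I\}.$$

From now on all tasks are background-free, and $E^+=\{\overline{I_1},\dots,\overline{I_m}\}$ with $m\ge1$. We assume that $I_1,\dots,I_m$ are pairwise incomparable and that $E^+\cap E^-=\emptyset$. By Proposition 2.1, this says exactly that the task has a solution.

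## 3 The Structure of Induction Solutions

Write $p[i]=\overline{I_i}(p)$ and call $(p[1],\dots,p[m])$ the *profile* of $p$. Let $\mathcal A^+=I_1\cup\dots\cup I_m$.

**Definition 3.1 (Value of a rule).** The *value* of rule (1) in example $i$ is 0 if $N\cap I_i\ne\emptyset$, and $\min(\{\alpha\}\cup\{q[i]\mid q\in D\})$ otherwise. The rule is *coherent* if its value in every example $i$ is at most $p[i]$.

The next lemma restates Theorem 4.1 of Hu et al. (2025) in the style of well-supported models (Fages 1994).

**Lemma 3.1 (Covering the positive examples).** *$E^+\subseteq\mathit{PSM}(\overline H)$ if and only if*

- (c1) *every rule of $\overline H$ is coherent, and*
- (c2) *each $I_i$ has a linear order $\prec_i$ such that every $p\in I_i$ is the head of a rule of $\overline H$ whose value in example $i$ is $p[i]$ and whose positive body atoms all precede $p$.*

**Definition 3.2 (Blocks).** Given a solution $\overline H$, fix orders as in (c2), and choose one such rule for each $i$ and each $p\in I_i$. The set of indices $i$ for which a given rule with head $p$ is chosen, if nonempty, is a *block* of $p$. Let $\kappa(p)$ be the number of blocks of $p$.

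The blocks of $p$ partition $\{i\mid p[i]>0\}$, and $|\overline H|\ge\sum_p\kappa(p)$. A rule can produce different weights in different examples only by copying weights from its body. Both lower bounds rest on this fact.

**Lemma 3.2 (Suppliers).** *Let $S$ be a block of $p$, and let $i\in S$ satisfy $p[i]<\max_{j\in S}p[j]$. Then there is an atom $q$ with $q[i]=p[i]$ such that $q[j]\ge p[j]$ and $q\prec_jp$ for all $j\in S$.*

We call $q$ an *$i$-supplier* of $p$.

**Example 3.1.** In Example 1.1, no weight is repeated within $\overline{I_1}$ or within $\overline{I_2}$. So neither effect has a block containing both 1 and 2. The effect that comes first in $\prec_3$ has no 3-supplier, and hence has three blocks. A minimal solution therefore has $3+3+2=8$ rules.

The three medicines play a role that we shall use repeatedly.

**Definition 3.3 (Selectors and guarded rules).** Atoms $s_1,\dots,s_m$ are *selectors* if $s_i[i]=\mu$ and $s_i[j]=0$ for $j\ne i$. For a nonempty set $S\subseteq\{i\mid p[i]>0\}$, define the *guarded rule*

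$$[p\leftarrow D]_S=\bigl(p\leftarrow D,\ \mathit{not}\,\{s_j\mid j\notin S\},\ \max_{i\in S}p[i]\bigr).$$

It is *exact* if its value in each example $i\in S$ is $p[i]$.

A guarded rule has value 0 outside $S$, so an exact one is coherent. The rule $[p\leftarrow\emptyset]_S$ is exact whenever $p$ has the same weight throughout $S$.

## 4 Algorithms for Tasks with Few Examples

Algorithm 1 tries the most specific single rule for each atom. If that rule fails, it falls back on $\mathit{PPE}$.

**Algorithm 1.**

1. List $\mathcal A^+$ in lexicographically non-increasing order of profiles.
2. For each $p\in\mathcal A^+$, let $D_p$ consist of the earlier atoms $q$ with $q[i]\ge p[i]$ for all $i$. Let $N_p$ consist of the atoms that occur in no positive example together with $p$. Put $\overline{r_p}=(p\leftarrow D_p,\mathit{not}\ N_p,\ \max_ip[i])$.
3. For each $p\in\mathcal A^+$, output $\overline{r_p}$ if it is coherent. Otherwise output the rules of $\mathit{PPE}(E^+)$ with head $p$.

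**Theorem 4.1 (Two positive examples, and the ratio $m/2$).** *On background-free tasks, Algorithm 1 runs in polynomial time and has the following guarantees.*

1. *If $m\le2$, it returns a minimal solution, for arbitrary $E^-$.*
2. *If $m\ge2$ and $E^-=\emptyset$, it returns a solution with at most $\frac m2\,\mathit{opt}(T)$ rules.*

**Example 4.1.** Take the two positive examples in Example 1.1 of Hu et al. (2025), without the background. The rule $\overline{r_p}$ is coherent for *pregnancy*, *vomiting*, *medA* and *medB*, but not for *relief* or *malnutrition*. A minimal solution thus has 8 rules, while $\mathit{PPE}$ has 10.

With few examples and few weights, most atoms are copies of one another. All but boundedly many copies can be removed.

**Theorem 4.2 (Few examples and few weights).** *There is a computable function $g$ such that a minimal solution of a background-free task can be found in time $g(k,|\mathcal Q|)+|T|^{O(1)}$, where $k=|E^+|+|E^-|$ and $|T|$ is the input size.*

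**Corollary 4.1 (Ordinary tasks).** *For every fixed total number of examples, ordinary background-free tasks can be solved minimally in polynomial time.*

Many distinct weights do not by themselves make the problem hard. Repeated weights within an example are needed as well.

**Proposition 4.1 (Examples without ties).** *Suppose that $T$ is background-free, $E^-=\emptyset$, and no positive example gives the same positive weight to two atoms. Then a minimal solution can be found in time $3^m|T|^{O(1)}$.*

## 5 Hardness of Tasks with Few Examples

### 5.1 Three examples

Let $G=(V,F)$ be a 3-regular graph with $V=\{1,\dots,n\}$, and let $\mathit{is}(G)$ be the size of its largest independent set. Number the edges $1,\dots,3n/2$, and let $e(v,1),e(v,2),e(v,3)$ be the numbers of the edges at $v$. Put

$$X_v=9n+6v,\qquad Y_v=3n+6(n-v),\qquad\mu=15n+6.$$

For $m\ge3$, the task $T_G$ has $m$ positive examples and no negative ones. Its atoms are the selectors and the following nine atoms for each $v\in V$. Examples $4,\dots,m$ contain only their selectors.

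| atom | example 1 | example 2 | example 3 |
|---|---|---|---|
| $c_{v,0}$ | $v$ | $Y_v+2$ | $v$ |
| $c_{v,1}$ | $X_v+2$ | $Y_v+1$ | $v$ |
| $c_{v,2}$ | $X_v+1$ | $Y_v+4$ | $v$ |
| $c_{v,3}$ | $X_v+4$ | $Y_v+3$ | $v$ |
| $c_{v,4}$ | $X_v+3$ | $Y_v+6$ | $v$ |
| $c_{v,5}$ | $X_v+5$ | $Y_v+5$ | $v$ |
| $t_{v,j}$ $(j=1,2,3)$ | $c_{v,j}[1]$ | $c_{v,j}[2]$ | $n+e(v,j)$ |

The six atoms $c_{v,j}$ can be derived with 10 rules by starting from $c_{v,5}$ and using the atoms $t_{v,j}$. They can also be derived with 12 rules along the chain $c_{v,0},c_{v,1},\dots,c_{v,5}$. The second way lets them support the atoms $t_{v,j}$, which saves a rule on each of the three edges at $v$. Each edge offers this saving only once, so the vertices that profit form an independent set.

**Proposition 5.1 (Optimum of $T_G$).** $\mathit{opt}(T_G)=m+\frac{35}2n-\mathit{is}(G)$.

**Theorem 5.1 (Hardness from three examples on).** *There is a constant $\delta>0$ such that, for every fixed $m\ge3$, the following hold for background-free tasks with $m$ positive examples and no negative ones.*

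1. *Given $T$ and $K$, deciding whether $\mathit{opt}(T)\le K$ is NP-complete.*
2. *Finding a solution with at most $(1+\delta)\,\mathit{opt}(T)$ rules is NP-hard.*

*Both statements hold even if each positive weight occurs at most six times in each example.*

### 5.2 Approximation with more examples

A *Label Cover* instance consists of a bipartite graph with sides $V$ and $U$, label sets $\Sigma_V$ and $\Sigma_U$, and a map $\pi_{vu}:\Sigma_V\to\Sigma_U$ for each edge $vu$. A labelling $\sigma$ satisfies $vu$ if $\pi_{vu}(\sigma(v))=\sigma(u)$. The *value* of the instance is the largest fraction of edges satisfied by a labelling.

**Proposition 5.2** (Raz 1998; Feige 1998, Section 2). *There is a $\gamma\in(0,1]$ such that, for every fixed $h\ge1$, it is NP-hard to distinguish instances of value 1 from instances of value at most $2^{-\gamma h}$. This holds with $|\Sigma_V|=7^h$, $\Sigma_U=\{0,1\}^h$, all degrees in $V$ equal to $3^h$, and all degrees in $U$ equal to $5^h$.*

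Replace each $v$ by $3^h$ copies, each $u$ by $5^h$ copies, and each edge by all edges between the copies of its ends. The value is unchanged, as one sees by choosing a random copy of each vertex. So we assume that the graph is $\Delta$-regular, with $\Delta=15^h$ and $|U|=|V|=n$. Write $\Gamma(x)$ for the set of neighbours of $x$. The reduction has three ingredients.

*Cells.* For each $u\in U$, fix a map $\xi_u:\Gamma(u)\to\mathbb F_3^h$ whose fibres all have size $5^h$. View $\Sigma_U$ as a subset of $\mathbb F_3^h$. For $a\in\Sigma_U$, the *$a$-cells* of $\Gamma(u)$ are the nonempty level sets of $v\mapsto a\cdot\xi_u(v)$. There are at most three of them.

*Lines.* Identify $\Sigma_V$ with the field $\mathbb K$ of order $7^h$, and put $L=49^h$. A *line* is one of the $L$ affine functions $\ell:\mathbb K\to\mathbb K$. A *point* is one of the $L$ pairs $z=(b,y)\in\mathbb K^2$, and $z\in\ell$ means $y=\ell(b)$. Two distinct points lie on at most one common line.

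*Colours.* Choose greedily a colouring $\chi:U\cup V\to\{1,\dots,\Delta^2\}$ in which distinct vertices with a common neighbour have distinct colours.

Let $m\ge L\Delta^4$. We index $L\Delta^4$ of the $m$ examples by triples consisting of a line and two colours. For an edge $vu$, write $i(\ell,u,v)=(\ell,\chi(u),\chi(v))$. Choose distinct weights $w_{v,\ell}<\mu$ for all $v\in V$ and all lines $\ell$. The task $T_\pi$ has no negative examples. Its atoms are the selectors and the following.

- There is an atom $p_{u,\ell}$ for each $u\in U$ and each line $\ell$. It has weight $w_{v,\ell}$ in example $i(\ell,u,v)$ for each $v\in\Gamma(u)$, and weight $\mu$ in all other examples.
- There is an atom $q_{v,z}$ for each $v\in V$ and each point $z=(b,y)$. For $\ell\ni z$, $u\in\Gamma(v)$ and $v'\in\Gamma(u)$, its weight in example $i(\ell,u,v')$ is

$$
\begin{cases}
w_{v,\ell}&\text{if }v'=v,\\
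\mu&\text{if }v'\ne v\text{ and }v,v'\text{ lie in the same }\pi_{vu}(b)\text{-cell of }\Gamma(u).
\end{cases}
$$

All other weights of $q_{v,z}$ are 0. The definition is unambiguous because, for fixed $v$, the index $i(\ell,u,v')$ determines $\ell$, then $u$, and then $v'$.

Each line carries a copy of the instance. Deriving $q_{v,(b,\ell(b))}$ early in the examples of that line corresponds to giving $v$ the label $b$. If the labels around $u$ agree, a few rules suffice for $p_{u,\ell}$. The geometry of the lines prevents one rule from paying for labels in several copies.

**Proposition 5.3 (Gap for $T_\pi$).** *If the instance has value 1, then $\mathit{opt}(T_\pi)\le7nL+m$. If it has value at most $2^{-\gamma h}$, then $\mathit{opt}(T_\pi)>\frac17\,2^{\gamma h/3}\,nL$.*

**Theorem 5.2 (Polynomial loss in the number of examples).** *There are constants $\varepsilon>0$ and $m_0$ such that the following problem is NP-hard for every fixed $m\ge m_0$: given a background-free task $T$ with $m$ positive examples and no negative ones, find a solution with at most $m^\varepsilon\,\mathit{opt}(T)$ rules.*

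Unless P = NP, the best polynomial-time ratio for these tasks thus lies between $m^\varepsilon$ and $m/2$ for large fixed $m$. For ordinary tasks of the same kind it is 1, by Corollary 4.1.

## 6 Related Work

### 6.1 Induction and representation under stable models

The closest work is that of Hu et al. (2025), to whom the problem, the program $\mathit{PPE}$ and the content of Lemma 3.1 are due. They prove no complexity lower bound for minimal solutions. Without background and negative examples, their algorithm ILPSM returns $\mathit{PPE}(E^+)$, which has at most $m\cdot\mathit{opt}(T)$ rules.

Cholewiński and Truszczyński (1999) represent every finite antichain as the set of stable models of an ordinary program, and point to concise representations as a topic for study. Law et al. (2018) determine the complexity of verifying a hypothesis, and of deciding whether one exists, in several frameworks for learning answer set programs. There the hypothesis space is part of the input, so a reduction can forbid unwanted rules. Our reductions have to make such rules useless through the weights of a constant number of examples.

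### 6.2 Small models and proof techniques

Ordyniak and Szeider (2021) and Ordyniak et al. (2024) study the parameterized complexity of learning smallest decision trees and other classifiers. Domain size plays a role in that line of work similar to that of $|\mathcal Q|$ here. However, a smallest decision tree for a fixed number of examples has bounded size. An induced program must derive every atom of every example without circularity, so its size is unbounded.

Several of our tools are standard. The rule $\overline{r_p}$ is a most specific rule in the sense of Plotkin (1970), and Theorem 4.2 uses unfolding (Tamaki and Sato 1984). Encoding labels by partitions, and extracting a labelling from short lists, come from the set cover reductions of Lund and Yannakakis (1994) and Feige (1998).

## 7 Concluding Remarks

For background-free tasks with a fixed number of examples, ordinary minimal induction is always tractable. Possibilistic minimal induction is tractable up to two positive examples and NP-hard from three on. This gives a precise form to the observation of Hu et al. that weights complicate induction. In the absence of negative examples, the hardness needs both an unbounded number of weights and ties within examples.

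Two questions remain open. We have not determined the optimal exponent in Theorem 5.2. We also do not know whether Corollary 4.1 still holds when only the number of positive examples is fixed, at three or more.

## Appendix: Proofs

### Lemma 3.1 (Covering the positive examples)

($\Leftarrow$) Let $f=\mathit{Cn}(\overline H^{I_i})$. By (c1), $\overline{I_i}$ satisfies the inequalities (2), so $f\le\overline{I_i}$. By (c2) and induction along $\prec_i$, we have $f(p)\ge p[i]$ for every $p\in I_i$.

($\Rightarrow$) Condition (c1) holds because each $\overline{I_i}$ satisfies (2). For $p\in I_i$, let $\tau(p)$ be the first stage at which the computation of $\mathit{Cn}(\overline H^{I_i})$ gives $p$ the weight $p[i]$. Order $I_i$ by decreasing weight, then by increasing $\tau$, and then arbitrarily.

Take a rule that gives $p$ the weight $p[i]$ at stage $\tau(p)$. Each of its positive body atoms $q$ had weight at least $p[i]$ at the previous stage. So either $q[i]>p[i]$, or $q[i]=p[i]$ and $\tau(q)<\tau(p)$. In both cases $q\prec_ip$. The value of the rule is at least $p[i]$, and by (c1) it equals $p[i]$. ∎

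### Lemma 3.2 (Suppliers)

Let (1) be the rule with block $S$. For each $j\in S$ its value is $p[j]>0$. Hence $\alpha\ge p[j]$, and every $q\in D$ satisfies $q[j]\ge p[j]$ and $q\prec_jp$. In particular $\alpha>p[i]$. The value $p[i]$ in example $i$ is therefore attained by some $q\in D$. ∎

### Theorem 4.1 (Two positive examples, and the ratio $m/2$)

The running time is clearly polynomial.

*The output covers $E^+$.* By construction, $\overline{r_p}$ has value at least $p[i]$ in each example $i$, with equality if it is coherent. The $\mathit{PPE}$ rule for $p$ and $\overline{I_i}$ has value $p[i]$ in example $i$, and value 0 elsewhere by incomparability. So Lemma 3.1 applies, with the order of step 1 in every example.

*For $m\le2$ there are no other poss-stable models.* Let $\overline J$ be a poss-stable model of the output. Then $J\subseteq\mathcal A^+$. If $m=2$, every rule with head in $I_1-I_2$ has all of $I_2-I_1$ in its negative body, so $J$ cannot meet both sets. Thus, for $m\le2$, $J$ is contained in some $I_i$. Proposition 2.1 gives $\overline J=\overline{I_i}$. No negative example is therefore a poss-stable model.

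*Size.* Let $C\subseteq\mathcal A^+$ be the set of atoms with a given profile, and let $p$ be its first atom in the list. For every other $p'\in C$ we have $p\in D_{p'}$, so $\overline{r_{p'}}$ is coherent. The algorithm thus outputs $|C|$ rules with heads in $C$ if $\overline{r_p}$ is coherent, and at most $|C|-1+m$ otherwise.

Every solution has at least $|C|$ rules with heads in $C$. Suppose that some solution has exactly $|C|$. Then each atom of $C$ has one rule, whose value in every example $j$ is $p[j]$. Choose $i$ with $p[i]>0$, and let $(p'\leftarrow D,\mathit{not}\ N,\alpha)$ be the rule of the $\prec_i$-first atom $p'$ of $C$. Then $D\cap C=\emptyset$.

Every $q\in D$ satisfies $q[j]\ge p[j]$ for all $j$ and has a different profile from $p$. So $q$ is listed before $p$, which gives $D\subseteq D_p$. We also have $N\subseteq N_p$ and $\alpha\ge\max_jp[j]$. The value of $\overline{r_p}$ therefore never exceeds the value of this rule, and $\overline{r_p}$ is coherent.

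Consequently, if $\overline{r_p}$ is not coherent, every solution has at least $|C|+1$ rules with heads in $C$. Both statements follow by summing over $C$, since

$$\frac{|C|-1+m}{|C|+1}\le\max\{1,m/2\}.\qquad∎$$

### Theorem 4.2 and Corollary 4.1 (Few examples and few weights)

The *type* of an atom is the vector of its weights in all $k$ examples. There are at most $\theta=(|\mathcal Q|+1)^k$ types. Put $b(p)=1$ if $p\in\mathcal A^+$ and $b(p)=0$ otherwise. Every solution has at least $b(p)$ rules with head $p$.

*Step 1: few atoms have extra rules.* Choose one representative of each type occurring in $\mathcal A^+$. The positive examples remain incomparable when restricted to the representatives. Take the program $\mathit{PPE}$ of these restrictions. For each remaining $p\in\mathcal A^+$, add $(p\leftarrow p',\mu)$, where $p'$ represents the type of $p$. By Proposition 2.1, the poss-stable models of the result are exactly the positive examples. Hence $\mathit{opt}(T)\le|\mathcal A^+|+m\theta$. In a minimal solution, at most $m\theta$ atoms $p$ therefore head more than $b(p)$ rules.

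*Step 2: removing an atom.* Let $C$ be the set of atoms of some type, and suppose $|C|>m\theta+k$. For $p\in C$, let $T-p$ be obtained by deleting $p$ from $\mathcal A$ and from all examples. These tasks are solvable and isomorphic to one another. We claim that

$$\mathit{opt}(T)=\mathit{opt}(T-p)+b(p).\tag{3}$$

For "$\le$", take a solution of $T-p$ and an atom $p'\in C-\{p\}$. Add $(p\leftarrow p',\mu)$ if $b(p)=1$. The positive examples of $T$ are poss-stable models of the new program. Every poss-stable model of the new program restricts to one of the old program, so no negative example of $T$ is among them.

For "$\ge$", let $\overline H$ be a minimal solution of $T$. For each $\overline J\in E^-$, mark an atom on which $\overline J$ and $\mathit{Cn}(\overline H^J)$ differ. By Step 1, some unmarked $p\in C$ heads exactly $b(p)$ rules. Choose $p'\in C-\{p\}$ and replace $\mathit{not}\ p$ by $\mathit{not}\ p'$ everywhere. This preserves the inequalities (2) whenever $X$ is the projection of an example. Now eliminate $p$ as follows.

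- If $b(p)=0$, delete all rules with $p$ in the positive body.
- If $b(p)=1$, let $(p\leftarrow D,\mathit{not}\ N,\alpha)$ be its only rule. By (c2), $p\notin D$. Delete this rule, and replace each rule $(x\leftarrow D',\mathit{not}\ N',\beta)$ having $p\in D'$ by
$$\bigl(x\leftarrow(D'-\{p\})\cup D,\ \mathit{not}\,(N'\cup N),\ \min\{\alpha,\beta\}\bigr).$$

A function on $\mathcal A-\{p\}$ satisfies the new inequalities exactly when it extends to one satisfying the old inequalities. To extend it, give $p$ the least weight permitted by its own inequality, or 0 if it has none. For each example, $\mathit{Cn}$ is therefore unchanged outside $p$. Since $p$ is unmarked, the new program solves $T-p$. It has at most $|\overline H|-b(p)$ rules, which proves (3).

*Step 3: the algorithm.* Delete atoms until every type has at most $m\theta+k$ of them. The remaining task has at most $\theta(m\theta+k)$ atoms and can be solved by exhaustive search. Restore the deleted atoms as in the proof of "$\le$". By (3), the resulting solution is minimal. Corollary 4.1 is the case $|\mathcal Q|=1$. ∎

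### Proposition 4.1 (Examples without ties)

For $p\in\mathcal A^+$ and a nonempty $S\subseteq\{i\mid p[i]>0\}$, let $\overline{r_{p,S}}$ be the rule with head $p$, positive body $\{q\mid q[i]>p[i]\text{ for all }i\in S\}$, negative body $\mathcal A-\bigcup_{i\in S}I_i$, and weight $\max_{i\in S}p[i]$. Call $S$ *admissible* for $p$ if this rule is coherent.

Suppose that $S$ is the block of a rule (1) in some solution. Each $q\in D$ differs from $p$ and satisfies $q[i]\ge p[i]$ on $S$. As there are no ties, these inequalities are strict. So $\overline{r_{p,S}}$ contains the positive and negative bodies of (1), and its weight is at most $\alpha$. It is therefore coherent, and every block is admissible.

Conversely, partition each set $\{i\mid p[i]>0\}$ into admissible sets. The corresponding rules satisfy Lemma 3.1 when each example is ordered by decreasing weight. It thus suffices to find a smallest such partition for each $p$ separately. Dynamic programming over subsets does this in $O(3^m)$ steps per atom. ∎

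### Proposition 5.1 (Optimum of $T_G$)

When $v$ is fixed, we write $c_j$ for $c_{v,j}$. The *two atoms of an edge* $e$ are the atoms $t_{v,j}$ with $e(v,j)=e$. The following facts are read off the table.

- (F1) Every atom $p$ in the table other than the $c_{v,0}$ satisfies $p[1]>p[2]>p[3]$.
- (F2) In example 2, the only ties are the pairs $\{c_{v,j},t_{v,j}\}$. In example 3, the groups of tied atoms are the sets $\{c_{v,0},\dots,c_{v,5}\}$ and the two atoms of each edge.
- (F3) Let $a<b$. If $b>a+1$, then $c_a$ is lighter than $c_b$ in both examples 1 and 2. If $b=a+1$, then $c_a$ is heavier in one of these examples and lighter in the other. It is heavier in example 2 for odd $b$ and in example 1 for even $b$.
- (F4) Among $c_0,\dots,c_5$, the atom $c_5$ is strictly heaviest in example 1, and $c_4$ is strictly heaviest in example 2.
- (F5) Of the two atoms of an edge, one is strictly heavier in example 1 and the other in example 2.

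**Upper bound.** Let $W$ be an independent set. For each edge, name its atoms $t$ and $t'$, so that $t$ belongs to the endpoint in $W$ if there is one. Take the following guarded rules.

- For every $v$, take $[c_0\leftarrow\emptyset]_{\{1,3\}}$.
- For $v\notin W$, take $[c_4\leftarrow c_5]_{\{1,3\}}$, and $[c_j\leftarrow c_5,t_{v,j}]_{\{1,2,3\}}$ for $j=1,2,3$.
- For $v\in W$, take $[c_j\leftarrow c_{j-1}]_{\{2,3\}}$ for $j=1,3,5$, and $[c_j\leftarrow c_{j-1}]_{\{1,3\}}$ for $j=2,4$. Also take $[t_{v,j}\leftarrow c_j]_{\{1,2\}}$ for $j=1,2,3$.
- For every edge, take $[t'\leftarrow t]_{\{i,3\}}$, where $i\in\{1,2\}$ satisfies $t[i]>t'[i]$.

Add $[p\leftarrow\emptyset]_{\{i\}}$ whenever $p\in I_i$ and no listed rule with head $p$ has $i$ in its index set.

All these rules are exact, by the table and (F3)–(F5). To verify (c2), use the following order in every example: the selectors; the $c$-atoms of vertices in $W$, by increasing index; the atoms named $t$; the atoms named $t'$; and the remaining $c$-atoms, by decreasing index. By Lemma 3.1, the program is a solution.

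The selectors use $m$ rules. The $c$-atoms of $v$ use 12 rules if $v\in W$ and 10 otherwise. The atoms of an edge use 4 rules if the edge meets $W$ and 5 otherwise. Exactly $3|W|$ edges meet $W$, so the total is

$$m+10n+2|W|+5\cdot\tfrac{3n}2-3|W|=m+\tfrac{35}2n-|W|.$$

**Lower bound.** Let $\overline H$ be any solution, with orders and blocks as in Definition 3.2. Call $t_{v,j}$ *released* if one of its blocks contains both 1 and 2. In that case Lemma 3.2, (F1) and (F2) give $c_{v,j}\prec_2t_{v,j}$. No block of $c_{v,j}$ can then contain both 1 and 2, since this would force the opposite order.

*Edges.* By Lemma 3.2, (F2) and (F5), neither atom of an edge has the block $\{1,2,3\}$. Together they therefore have at least 4 blocks. The one that comes first in $\prec_3$ has no 3-supplier, so $\{3\}$ is one of its blocks. Unless it is released, it has 3 blocks. Thus an edge with no released atom has at least 5 blocks.

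*Vertices.* Fix $v$. Let $k_v$ be the number of released atoms $t_{v,j}$, and put $K_v=\sum_{j=0}^5\kappa(c_j)$. The following atoms have 1 and 2 in different blocks:

- $c_0$, because $c_0[1]<c_0[2]$ and no other atom has weight $v$ in example 1;
- $c_4$ and $c_5$, because they are tied with no atom in example 2;
- each $c_j$ for which $t_{v,j}$ is released.

Hence $K_v\ge9+k_v$. We show that equality implies $k_v=3$.

Suppose that $K_v=9+k_v$ and that some $t_{v,j}$ is not released. Then the atoms just listed have exactly two blocks each, and the others have the single block $\{1,2,3\}$. So each of $c_1,\dots,c_5$ has a block containing 3 and another index. By Lemma 3.2, each has a 3-supplier among $c_0,\dots,c_5$ that is at least as heavy in example 1 or in example 2.

Let $c_b$ be the $\prec_3$-first of $c_j,\dots,c_5$, and let $c_a$ be its supplier. Then $a<j\le b$. By (F3), $b=a+1$, and so $b=j$. But $c_j$ has the block $\{1,2,3\}$, so its supplier is at least as heavy in both examples 1 and 2. This contradicts (F3).

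*Counting.* Put $Z=\{v\mid k_v=3\}$. We have shown that $K_v\ge10+k_v$ for $v\notin Z$ and $K_v\ge9+k_v$ for $v\in Z$. Let $f_1$ and $f_2$ be the numbers of edges with exactly one and exactly two released atoms. Then $\sum_vk_v=f_1+2f_2$, and

$$
\begin{aligned}
|\overline H|&\ge m+(10n+f_1+2f_2-|Z|)+\bigl(\tfrac{15}2n-f_1-f_2\bigr)\\
&=m+\tfrac{35}2n-(|Z|-f_2).
\end{aligned}
$$

At most $f_2$ edges have both ends in $Z$. Removing one end of each leaves an independent set of size at least $|Z|-f_2$, and hence of size at least $m+\frac{35}2n-|\overline H|$. This proves the lower bound. ∎

### Theorem 5.1 (Hardness from three examples on)

The decision problem is in NP, because $\mathit{opt}(T)\le m|\mathcal A|$ and a proposed solution can be checked in polynomial time.

There is an $\eta>0$ such that finding an independent set of size at least $(1-\eta)\,\mathit{is}(G)$ in a 3-regular graph is NP-hard, as is computing $\mathit{is}(G)$ (Alimonti and Kann 2000; Chlebík and Chlebíková 2006). The corresponding decision problem is NP-complete, so statement 1 follows from Proposition 5.1.

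For statement 2 we may assume $n\ge m$. Since $\mathit{is}(G)\ge n/4$, we have $\mathit{opt}(T_G)\le19n\le76\,\mathit{is}(G)$. The orders, the blocks and the independent set in the preceding proof can be computed from $\overline H$ in polynomial time. A solution with at most $(1+\delta)\,\mathit{opt}(T_G)$ rules thus yields an independent set of size at least

$$\mathit{is}(G)-\delta\,\mathit{opt}(T_G)\ge(1-76\delta)\,\mathit{is}(G).$$

Take $\delta=\eta/76$. The table shows that at most six atoms share a positive weight in any example. ∎

### Proposition 5.3 (Gap for $T_\pi$)

We use three consequences of the construction.

- (P1) In example $i(\ell,u,v)$, the atoms of weight $w_{v,\ell}$ are exactly $p_{u,\ell}$ and the $q_{v,z}$ with $z\in\ell$.
- (P2) In that example, $p_{u',\ell'}$ has weight $\mu$ whenever $u'\in\Gamma(v)$ and $(u',\ell')\ne(u,\ell)$.
- (P3) The atom $q_{v,z}$ occurs only in examples whose line contains $z$.

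For (P1) and (P2), recall that the weights $w_{v,\ell}$ are distinct and that the neighbours of $v$ have distinct colours.

**Instances of value 1.** Let $\sigma$ satisfy all edges, and write $q^*_{v,\ell}=q_{v,(\sigma(v),\ell(\sigma(v)))}$. Take the following guarded rules.

- (R1) For each atom $x$, take $[x\leftarrow\emptyset]_S$ with $S=\{i\mid x[i]=\mu\}$, if this set is nonempty.
- (R2) For each $v$ and $\ell$, take $[q^*_{v,\ell}\leftarrow\emptyset]_S$ with $S=\{i(\ell,u,v)\mid u\in\Gamma(v)\}$.
- (R3) For each $u$, $\ell$ and $\sigma(u)$-cell $C$ of $\Gamma(u)$, take $[p_{u,\ell}\leftarrow\{q^*_{v,\ell}\mid v\in C\}]_S$ with $S=\{i(\ell,u,v)\mid v\in C\}$.
- (R4) For each $v$ and $z$, take $[q_{v,z}\leftarrow\{p_{u,\ell}\mid u\in\Gamma(v),\ \ell\ni z\}]_S$ with $S=\{i(\ell,u,v)\mid u\in\Gamma(v),\ \ell\ni z\}$.

Rules (R1) and (R2) are exact because the head has constant weight on $S$. For (R3) and (R4), in each example of $S$ one body atom has the weight of the head and all the others have weight $\mu$. For (R3) this follows from $\pi_{vu}(\sigma(v))=\sigma(u)$, and for (R4) from (P2). So these rules are exact too.

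In an example with line $\ell$, put the atoms of weight $\mu$ first, then the remaining atoms $q^*_{v,\ell}$, then the remaining $p$-atoms, and then the remaining $q$-atoms. Rules (R1), (R2), (R3) and (R4), respectively, witness (c2). In examples without a line, (R1) suffices. By Lemma 3.1 the program is a solution. It has at most $(2nL+m)+nL+3nL+nL=7nL+m$ rules.

**Instances of small value.** Put $\lambda=2^{\gamma h/3}/7$, so that $\lambda\le\Delta/4$. Suppose that $\overline H$ is a solution with at most $\lambda nL$ rules, and fix its orders and blocks. We show that the instance has value greater than $2^{-\gamma h}$.

Let $\Lambda(v,\ell)$ be the set of labels $b$ such that, for some $u\in\Gamma(v)$, the atom $q_{v,(b,\ell(b))}$ precedes $p_{u,\ell}$ in example $i(\ell,u,v)$.

*Claim 1.* $\sum_{v,\ell}|\Lambda(v,\ell)|\le|\overline H|$.

For $b\in\Lambda(v,\ell)$, choose an example $i=i(\ell,u,v)$ that witnesses this, and put $z=(b,\ell(b))$. Charge $(v,\ell,b)$ to the rule with head $q_{v,z}$ whose block contains $i$. The head determines $v$, $z$ and $b$. So a rule charged twice has in its block two witnessing examples $i=i(\ell,u,v)$ and $i'=i(\ell',u',v)$, where $\ell\ne\ell'$ both contain $z$.

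Say $w_{v,\ell}<w_{v,\ell'}$. By Lemma 3.2, $q_{v,z}$ has an $i$-supplier. It precedes $q_{v,z}$ in example $i$, so it is not $p_{u,\ell}$. By (P1) it is $q_{v,z'}$ for some $z'\in\ell$ with $z'\ne z$. The supplier also occurs in example $i'$, so $z'\in\ell'$ by (P3). Then two distinct lines contain both $z$ and $z'$, which is impossible. Each rule is therefore charged at most once, and Claim 1 follows.

For fixed $u$ and $\ell$, the blocks of $p_{u,\ell}$ induce a partition of $\Gamma(u)$ through the injection $v\mapsto i(\ell,u,v)$. It has at most $\kappa(p_{u,\ell})$ parts. Call the vertex of a part $C$ with the largest $w_{v,\ell}$ its *leader*. Let $A(C)$ be the set of $a\in\Sigma_U$ such that $C$ lies within one $a$-cell. It contains the zero vector.

*Claim 2.* $|A(C)|\le\Delta/|C|$. Moreover, if $v\in C$ is not the leader, then $\pi_{vu}(b)\in A(C)$ for some $b\in\Lambda(v,\ell)$.

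Let the span of $A(C)$ in $\mathbb F_3^h$ have dimension $d$. Then $|A(C)|\le3^d$. The set $\xi_u(C)$ lies in an affine subspace of dimension $h-d$, so $|C|\le5^h3^{h-d}=\Delta/3^d$. This gives the first assertion.

If $v$ is not the leader, Lemma 3.2 gives an $i(\ell,u,v)$-supplier of $p_{u,\ell}$. By (P1) it is $q_{v,(b,\ell(b))}$ for some $b$. It precedes $p_{u,\ell}$, so $b\in\Lambda(v,\ell)$. It occurs in example $i(\ell,u,v')$ for every $v'\in C$, so $C$ lies in the $\pi_{vu}(b)$-cell of $v$. This proves Claim 2.

Now choose a line $\ell$ and an edge $vu$ uniformly and independently. Let $C$ be the part of $\Gamma(u)$ containing $v$. By regularity, $v$ is uniform in $V$ and $u$ is uniform in $U$. We have three estimates.

- The expectation of $|\Lambda(v,\ell)|$ is at most $\lambda$, by Claim 1.
- The expectation of $\Delta/|C|$ is the average number of parts, which is at most $|\overline H|/(nL)\le\lambda$.
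- The probability that $v$ is the leader of $C$ is at most $\lambda/\Delta\le1/4$.

Call the pair $(\ell,vu)$ *good* if $|\Lambda(v,\ell)|\le4\lambda$, $\Delta/|C|\le4\lambda$, and $v$ is not the leader. By Markov's inequality, at least a quarter of the pairs are good. Fix a line $\ell$ for which at least a quarter of the edges are good.

Label the vertices independently at random. Each $v\in V$ takes a uniform label from $\Lambda(v,\ell)$, or any label if this set is empty. Each $u\in U$ picks a uniform neighbour, takes the part $C$ containing it, and takes a uniform label from $A(C)$.

Consider a good edge $vu$, with $b$ as in Claim 2. The vertex $v$ takes $b$ with probability at least $1/(4\lambda)$. The vertex $u$ picks the part containing $v$ with probability at least $1/(4\lambda)$, and then takes $\pi_{vu}(b)$ with probability at least $1/(4\lambda)$. The value of the instance is therefore at least

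$$\frac14\,(4\lambda)^{-3}=\frac{343}{256}\,2^{-\gamma h}>2^{-\gamma h}.\qquad∎$$

### Theorem 5.2 (Polynomial loss in the number of examples)

Put $c=49\cdot15^4$, so that $L\Delta^4=c^h$. Given $m\ge c$, take $h=\lfloor\log_cm\rfloor$. By taking disjoint copies of the Label Cover instance, we may assume $n\ge m$. The task $T_\pi$ is constructed in polynomial time, and its selectors make the positive examples incomparable.

By Propositions 5.2 and 5.3, it is NP-hard to distinguish $\mathit{opt}(T_\pi)\le8nL$ from $\mathit{opt}(T_\pi)>2^{\gamma h/3}nL/7$. The ratio of these bounds is

$$\frac{2^{\gamma h/3}}{56}\ge\frac{m^{\gamma/(3\log_2c)}}{112}.$$

For all sufficiently large $m$, this is at least $m^\varepsilon$ with $\varepsilon=\gamma/(4\log_2c)$. ∎
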